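# The Price of Clairvoyance in Incomplete Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some coalition values of a superadditive game are known, optimistic players jointly claim more than the grand coalition is worth. Úradník et al. call the excess the *utopian gap* and let a principal reduce it by revealing further values. In their experiments, an online principal comes close to an oracle that chooses with full knowledge of the game. We determine how far this can be guaranteed. In an $n$-player game, give the oracle $t$ revelations and the principal $n^{x\ln t}$, where $x>0$ is fixed, $t\to\infty$ and $\ln t=n^{o(1)}$. Measure her regret under the worst prior, as a fraction of the initial gap. We prove that (i) for superadditive games, the regret tends to $\min\{1,2(1-e^{-1/x})\}$ both offline and online, and revealing the smallest and largest coalitions is asymptotically optimal; (ii) for supermodular games and superpolynomial $t$, the online regret tends to $1-x(1-e^{-1/x})$, and the offline regret is strictly larger; and (iii) for some prior on superadditive games, $O(n^{15})$ values take the oracle's expected gap from $n-2$ to $O(1/n)$, while every online principal with $n^{\log_2 n}$ values is left with $(1-o(1))n$.

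## 1 Introduction

A manager who wants to reward a team by the Shapley value can rarely afford to evaluate every subteam. She evaluates a few, and each employee may then argue from whichever consistent game pays them best. Úradník, Sychrovský, Černý and Černý [1] study the total overclaim, the *cumulative utopian gap*, and ask which coalitions the manager, or *principal*, should evaluate to shrink it.

They compare three decision makers. An *offline* principal knows a prior over games and fixes all her choices in advance. An *online* principal also sees each value before choosing the next coalition. An *oracle* sees the entire game before choosing. On games with four or five players, their learned online policy starts near the offline optimum and later approaches the oracle. They also observe that large coalitions are especially useful, and they list regret guarantees as future work.

This leaves open whether the oracle is a realistic target. A few values may convince the players and still be hard to find. We show that finding them costs a quasi-polynomial increase in the budget, and we compute the exact tradeoff between that increase and the remaining regret.

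### 1.1 Organization and Contributions

Section 2 recalls the model. Section 3 defines the regret of a principal with budget $b$ against an oracle with budget $t$. We work with $b=\lfloor n^{x\ln t}\rfloor$, where $t\to\infty$ and $\ln t=n^{o(1)}$. This range includes polynomial and quasi-polynomial $t$.

For superadditive games, we show that the worst-case regret tends to
$$r_{\mathbb S}(x)=\min\{1,\;2(1-e^{-1/x})\}.$$
The upper bound comes from a fixed list of coalitions. The lower bound holds for online principals who know the prior and have unlimited computing power. In the worst case, then, neither adaptivity nor the prior helps asymptotically. Up to $b=n^{\log_2t}$, the oracle may remove almost all of the gap while the principal removes almost none.

Section 4 treats supermodular games, which include both main experimental domains of [1]. We give an online algorithm that uses no prior and has limiting regret at most
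$$r_{\mathbb C}(x)=1-x(1-e^{-1/x}).$$
For superpolynomial $t$, we prove that this is optimal and that no offline principal attains it. For $t=n^c$ with $c>1$, our lower bound is $r_{\mathbb C}(xc/(c-1))$, which does not match the algorithm.

| $x$ | 0.5 | 1 | 2 | 5 | 10 | large |
|---|---|---|---|---|---|---|
| $r_{\mathbb S}(x)$ | 1 | 1 | 0.787 | 0.363 | 0.190 | $\sim2/x$ |
| $r_{\mathbb C}(x)$ | 0.568 | 0.368 | 0.213 | 0.094 | 0.048 | $\sim1/(2x)$ |

These results are asymptotic and concern worst-case priors. They limit the guarantees any algorithm can have, and they do not contradict the experiments in [1].

### 1.2 Related Work

The model is from [1] and builds on the lower and upper games of Masuya and Inuiguchi [3]. It was later carried over to subadditive set functions [2]. To our knowledge, no earlier work bounds the budget needed to compete with the oracle. Rules that evaluate only small and large coalitions are familiar from Shapley value estimation, see e.g. [16]. Our principal has a different task, since the revealed values must rule out the players' claims.

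The closest lower bound concerns certification of monotone Boolean functions [5]. Gupta and Manoj [6] show that finding a shortest certificate, of size $k$, for one given input can take $\Omega(\binom nk)$ queries. Our principal need not find any particular certificate. She may use any revealed values, and she is judged on a random coalition. We must therefore hide enough structure to settle almost every coalition while leaving her no substitute for it.

Several of our tools are borrowed. The hard instances use random DNFs in the style of Talagrand [10], random partition matroids as in Karp, Upfal and Wigderson [7], and the masking of hidden sets by a symmetric function [8, 9]. The oracle's strategy in Section 4.2 is Shannon's random covering [15]. Our online algorithm uses the decomposition of Gupta, Hardt, Roth and Ullman [11] and the search for large Fourier coefficients of [12, 13], see [14] for product distributions. We prove the versions we need.

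## 2 Preliminaries

Let $N=[n]=\{1,\dots,n\}$ and $\bar S=N\setminus S$. A game is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. The game is

- *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for all disjoint $S,T$;
- *supermodular* if every $\partial_iv$ is non-decreasing.

We denote these classes by $\mathbb S$ and $\mathbb C\subseteq\mathbb S$. As in [1, Appendix F], games are normalized so that $v(\{i\})=0$ and $v(N)=1$. They are then monotone, with values in $[0,1]$.

The coalitions in $\mathcal K_0=\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$ are always known. After a family $\mathcal K$ is revealed, the known coalitions are $\hat{\mathcal K}=\mathcal K\cup\mathcal K_0$. A *packing in $S$* is a collection of disjoint subsets of $S$. The *lower game* $\underline v_{\mathcal K}(S)$ is the largest total value of a packing in $S$ by known coalitions. The *upper game* is
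$$\overline v_{\mathcal K}(S)=\min_{T\in\hat{\mathcal K},\,S\subseteq T}\bigl(v(T)-\underline v_{\mathcal K}(T\setminus S)\bigr).$$
Their difference $\Delta_{\mathcal K}(S)=\overline v_{\mathcal K}(S)-\underline v_{\mathcal K}(S)$ lies in $[0,1]$ and vanishes on known coalitions. Taking $T=N$ gives
$$\Delta_{\mathcal K}(S)\le1-\underline v_{\mathcal K}(S)-\underline v_{\mathcal K}(\bar S).\tag{1}$$

**Definition 2.1.** The *utopian gap* is $\mathcal G_v(\mathcal K)=\sum_{i\in N}\max_w\phi_i(w)-v(N)$. Here $\phi$ is the Shapley value and $w$ ranges over superadditive games that agree with $v$ on $\hat{\mathcal K}$.

As in [1], the extensions $w$ are only required to be superadditive, even when $v$ is supermodular.

**Theorem 2.2** ([1, Proposition 3.4]). *For superadditive $v$, we have $\mathcal G_v(\mathcal K)=\sum_{S\subseteq N}\binom n{|S|}^{-1}\Delta_{\mathcal K}(S)$.*

Thus the initial gap is $n-2$. Let $\mu_p$ be the law of a coalition that contains each player independently with probability $p$. A *random coalition* is obtained by drawing $p$ uniformly from $[0,1]$ and then $S\sim\mu_p$, as in Owen's formula for the Shapley value [4]. It takes the value $S$ with probability $\bigl((n+1)\binom n{|S|}\bigr)^{-1}$, and its complement has the same law. The *relative gap* is
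$$g_v(\mathcal K):=\frac{\mathcal G_v(\mathcal K)}{n+1}=\mathbb E_S\,\Delta_{\mathcal K}(S).$$

We write $H$ for the binary entropy in nats, $z_+=\max\{z,0\}$, and $D(p\|\rho)=p\ln\frac p\rho+(1-p)\ln\frac{1-p}{1-\rho}$. For a vector $a$, we put $a(P)=\sum_{i\in P}a_i$.

## 3 Competing with the Oracle

An oracle with budget $t$ attains $g_v^*(t)=\min_{|\mathcal K|\le t}g_v(\mathcal K)$. This is the benchmark ORACLE OPTIMAL of [1].

**Definition 3.1 (Principal's Regret).** For a class $\mathbb D$ of games, let
$$\mathrm{Reg}^{\rm on}_{\mathbb D}(t,b)=\sup_{\mathcal F}\ \inf_\pi\ \mathbb E_{v\sim\mathcal F}\bigl[g_v(\mathcal K_\pi)-g_v^*(t)\bigr].$$
Here $\mathcal F$ is a finitely supported prior on $\mathbb D$, and $\pi$ is an online policy that reveals a family $\mathcal K_\pi$ of at most $b$ coalitions. Restricting to policies that ignore the revealed values defines $\mathrm{Reg}^{\rm off}_{\mathbb D}(t,b)$.

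The policy may depend on $\mathcal F$. Randomization does not change the infimum, because the random bits can be fixed. Unless stated otherwise, limits are taken as $n\to\infty$ with
$$x>0\text{ fixed},\qquad \ell:=\ln t\to\infty,\qquad\ell=n^{o(1)},\qquad b=\lfloor n^{x\ell}\rfloor.\tag{2}$$

**Theorem 3.2.** *Under (2), both $\mathrm{Reg}^{\rm on}_{\mathbb S}(t,b)$ and $\mathrm{Reg}^{\rm off}_{\mathbb S}(t,b)$ tend to $r_{\mathbb S}(x)$. The lower bound holds already for games with values in $\{0,1\}$.*

We prove the two bounds in Sections 3.1 and 3.2. Both use the fact that a random coalition rarely contains a given large set. Call $S$ *$m$-regular* for a family $\mathcal A$ if

- every member of $\mathcal A$ inside $S$ or inside $\bar S$ has at most $m$ players, and
- every member of $\mathcal A$ containing $S$ misses at most $m$ players.

**Lemma 3.3.** *Let $|\mathcal A|\le s$, where $s\ge1$. Then $S\sim\mu_p$ fails to be $m$-regular with probability at most $sp^m+2s(1-p)^m$. A random coalition fails with probability at most $(3+2\ln s)/m$.*

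*Proof.* The first claim is a union bound. For the second, apply
$$\int_0^1\min\{1,cp^m\}\,dp\le\int_0^\infty\min\{1,ce^{-mq}\}\,dq=\frac{1+\ln c}m$$
with $c=s$ and $c=2s$. ∎

### 3.1 An Offline Algorithm

**Algorithm 1: EXTREMES$(k)$.** Reveal every coalition with at most $k$ or at least $n-k$ players.

This adds at most $2n^k$ coalitions to $\mathcal K_0$.

**Proposition 3.4.** *For every superadditive $v$ and all $t,k\ge1$, the family $\mathcal K$ revealed by EXTREMES$(k)$ satisfies*
$$g_v(\mathcal K)-g_v^*(t)\le\int_0^1\min\{1,\,tp^k+2t(1-p)^k\}\,dp\le\frac{3+2\ln t}k.$$

*Proof.* Let $\mathcal K^*$ be the oracle's family, and let $S$ be $k$-regular for it. Every coalition used to attain $\underline v_{\mathcal K^*}(S)$ or $\overline v_{\mathcal K^*}(S)$ then lies in $\hat{\mathcal K}$. Hence $\Delta_{\mathcal K}(S)\le\Delta_{\mathcal K^*}(S)$, and Lemma 3.3 bounds the contribution of the other $S$. ∎

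*Proof of the upper bound in Theorem 3.2.* Take $k=\lfloor x\ell\rfloor-1$, so that $2n^k\le b$, and put $\rho=e^{-1/x}$. The integrand in Proposition 3.4 tends to zero for $1-\rho<p<\rho$. So the limit superior of the regret is at most $1-(2\rho-1)_+=r_{\mathbb S}(x)$. ∎

### 3.2 Hiding the Oracle's Coalitions

Fix $1\le m<n-1$ and $\gamma\in[0,1]$. Call a coalition $X$ *informative* in $v$ if $|X|\le m$ and $v(X)>0$, or if $|\bar X|\le m$ and $v(X)<1-\gamma$.

**Lemma 3.5.** *A policy with budget $b$ satisfies*
$$\mathbb E\,g_v(\mathcal K_\pi)\ge1-\gamma-b\beta-\frac{3+2\ln(b+n+2)}m$$
*in each of the following cases.*

1. *The policy is offline, and each coalition is informative with probability at most $\beta$.*
2. *The policy is online, and some fixed game $v_0$ without informative coalitions satisfies $\Pr[v(X)\ne v_0(X)]\le\beta$ for every $X$.*

*Proof.* In both cases, no informative coalition is revealed with probability at least $1-b\beta$. In case 2, this follows from a union bound over the queries that the policy makes on $v_0$. No member of $\mathcal K_0$ is informative either.

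On this event, let $S$ be $m$-regular for $\hat{\mathcal K}_\pi$. All known subsets of $S$ and of $\bar S$ have value zero, and all known supersets of $S$ have value at least $1-\gamma$. Thus $\Delta_{\mathcal K_\pi}(S)\ge1-\gamma$, and Lemma 3.3 finishes the proof. ∎

**Committee games.** Split $N$ into a committee $C$ of odd size $w$ and a set $V$ of $n'=n-w$ other players. Let $2\le k\le m<n'/2$. Draw $h$ independent uniform $k$-subsets of $V$, the *hidden sets*. Call $X\subseteq V$ *strong* if $|X|>m$ or $X$ contains a hidden set. Put $v(S)=1$ if

- (W1) $S$ contains a majority of $C$ and $S\cap V$ is strong, or
- (W2) $V\setminus S$ is not strong,

and put $v(S)=0$ otherwise.

This game is monotone and normalized. Two disjoint coalitions cannot both satisfy (W1). If $S$ satisfies (W2), a coalition disjoint from $S$ fails (W1) because it has no strong part, and it fails (W2) because $n'>2m$. So no two winning coalitions are disjoint, and $v$ is superadditive.

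**Proposition 3.6.** *Suppose $w,m=o(n)$, and fix $0<p_1<p_2<1$.*

1. *Every online policy obeys the bound of Lemma 3.5 with $\gamma=0$ and $\beta=h(m/n')^k$.*
2. *Let $M_w(p)$ be the probability that $S\sim\mu_p$ contains a majority of $C$. If $t\ge2^{w-1}h$, then*
$$\mathbb E\,g_v^*(t)\le2\int_0^{p_2}M_w(p)\,dp+2\exp(-hp_1^k)+e^{-\Omega(n)}.$$

*Proof.* Let $v_0$ be the same game without hidden sets. It has no informative coalitions. If $v(S)\ne v_0(S)$, then one of $S\cap V$ and $V\setminus S$ has at most $m$ players and contains a hidden set. At most one of the two is that small, so this has probability at most $h(m/n')^k$. This proves the first claim.

For the second, the oracle reveals all unions of a majority subset of $C$ with a hidden set. There are at most $2^{w-1}h$ of them, and all are winning. Exactly one of $S$ and $\bar S$ contains a majority of $C$. If that side also contains a hidden set, then $\Delta(S)=0$ by (1). By symmetry between $S$ and $\bar S$,
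$$\mathbb E\,g_v^*(t)\le2\int_0^1M_w(p)\Pr_{S\sim\mu_p}[S\text{ contains no hidden set}]\,dp.$$
For $p\ge p_2$, we have $|S\cap V|\ge p_1n'+k$ except with probability $e^{-\Omega(n)}$. Given such an $S$, each hidden set independently lies in $S$ with probability at least $p_1^k$. ∎

Here and in Section 4.2, we use the parameters
$$m=\lceil(\ell\ln n)^2\rceil,\qquad k=\min\{j\in\mathbb N\mid(n/m^2)^j\ge btn^2\}.\tag{3}$$
Under (2), they satisfy $m=n^{o(1)}$, $k=(x+o(1))\ell$, and $\ln(b+n+2)=o(m)$.

*Proof of the lower bound in Theorem 3.2.* Let $w$ be the largest odd integer not exceeding $\sqrt\ell$, and let $h=\lfloor t2^{-w}\rfloor=t^{1-o(1)}$. Then $b\beta\le bt(m^2/n)^k\le n^{-2}$. So every online policy has expected relative gap $1-o(1)$.

Put $\rho=e^{-1/x}$ and take $\rho<p_1<p_2<1$. Then $hp_1^k\to\infty$. Also, $M_w(p)$ tends to $0$ for $p<1/2$ and to $1$ for $p>1/2$. Hence $\limsup\mathbb E\,g_v^*(t)\le(2p_2-1)_+$. Letting $p_2\downarrow\rho$ gives regret at least $1-(2\rho-1)_+-o(1)$. ∎

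With a larger committee, the oracle's gap vanishes even in absolute terms.

**Corollary 3.7.** *For all large $n$, there is a prior on superadditive games with values in $\{0,1\}$ with the following properties. An oracle with budget $O(n^{15})$ has $\mathbb E\,\mathcal G_v=O(1/n)$. Every online principal with budget $n^{\log_2n}$ has $\mathbb E\,\mathcal G_v\ge(1-O(1/\log n))\,n$.*

*Proof.* Let $L=\lceil\log_2n\rceil$. Apply Proposition 3.6 with $w=10L+1$, $h=n^5$, $k=2L$, $m=L^3$, $p_1=1/5$ and $p_2=1/4$. The oracle needs at most $2^{10}n^{15}$ values. We have $hp_1^k\ge n^{0.3}/25$. For $p\le1/4$,
$$M_w(p)\le(4p(1-p))^{w/2}\le(3/4)^{5L}\le n^{-2}.$$
Thus $\mathbb E\,g_v^*=O(n^{-2})$. For the principal, $b\beta\le n^{-(1-o(1))L}$ and $\ln(b+n+2)/m=O(1/L)$. ∎

## 4 Supermodular Games

Supermodularity lowers the regret, and it makes adaptivity valuable.

**Theorem 4.1.** *Assume (2).*

1. *We have $\limsup\mathrm{Reg}^{\rm on}_{\mathbb C}(t,b)\le r_{\mathbb C}(x)$. The bound is achieved in expectation, on every supermodular game, by a randomized policy that uses no prior.*
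2. *If $\ln(t/n)/\ln t\to\kappa\in(0,1]$, then*
$$\liminf\mathrm{Reg}^{\rm on}_{\mathbb C}(t,b)\ge r_{\mathbb C}(x/\kappa)\qquad\text{and}\qquad\liminf\mathrm{Reg}^{\rm off}_{\mathbb C}(t,b)>r_{\mathbb C}(x/\kappa).$$

*In particular, if $\ln t/\ln n\to\infty$, the online regret tends to $r_{\mathbb C}(x)$ and the offline regret stays bounded away from it.*

The function $r_{\mathbb C}$ enters through the following identity. With $\rho=e^{-1/x}$, direct integration gives
$$2x\int_\rho^1D(p\|\rho)\,dp=2x\left(\frac1{2x}-\frac{1-\rho^2}4-\frac{(1-\rho)^2}4\right)=r_{\mathbb C}(x).\tag{4}$$

### 4.1 An Online Algorithm

The principal can afford to guess about $k=x\ell$ members of each coalition that the oracle uses. We show that the further members on whom their marginal contributions depend are much cheaper to find. The remaining loss is controlled by a single weight vector, which lets us bound it over a whole packing.

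Fix $\varepsilon\in(0,1/4]$ and integers $1\le k\le m$. Let $W\sim\mu_\varepsilon$, and put
$$\lambda=\sqrt{(1-\varepsilon)/\varepsilon},\qquad\sigma=\frac\varepsilon{2m\lambda},\qquad\|f\|=\sqrt{\mathbb Ef(W)^2}.$$

**Lemma 4.2.** *Let $f\colon2^N\to[0,1]$ and $\beta\in(0,1)$. With $\mathrm{poly}(n,\sigma^{-m},\ln(1/\beta))$ evaluations of $f$, one can produce a list of non-empty sets of size at most $m$, with at most $\sigma^{-2s}$ sets of each size $s$. With probability at least $1-\beta$, every $A$ with $|A|\le m$ that contains no listed set satisfies*
$$\mathbb Ef(A\cup W)\le\mathbb Ef(W)+\varepsilon(\|f\|+1/n).$$

*Proof Sketch.* List the sets of each size with the largest $\mu_\varepsilon$-Fourier coefficients. The full proof is in Appendix A. ∎

Let $\mathcal L(i,Q)$ be the list for the function $X\mapsto\partial_iv(Q\cup X)$. Each evaluation costs two revealed values.

**Algorithm 2: GROW.** Reveal every set $Q$ of size at most $m$ that can be built from $\emptyset$ by the following moves. Compute each list when it is first needed.

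- *Root move*, allowed at most $k$ times: add any player $i\notin Q$, who becomes the current root.
- *List move*: add a member of $\mathcal L(i,Q)$ disjoint from $Q$, where $i$ is the current root.

To count the move sequences, mark each added player as a root, as the first member of a listed set, or as a later member. There are at most $4^m$ patterns of marks. Each pattern allows at most $n^k\sigma^{-2m}$ sequences. Taking $\beta=\varepsilon/(4^mn^k\sigma^{-2m})$, all lists are correct with probability at least $1-\varepsilon$. In total, GROW reveals $n^k\,\mathrm{poly}(n,\sigma^{-m})$ values.

For a non-negative vector $a$, let $a^{(k)}(P)$ be the weight left in $P$ after its $k$ heaviest players are deleted. This is zero if $|P|\le k$, and it is monotone in $P$.

**Lemma 4.3.** *For every supermodular $v$, there are non-negative vectors $a,a'$ with $a(N)\le1/(1-\varepsilon)$ and $a'(N)\le3$ such that the following holds. If all lists are correct, every $P$ with $|P|\le m$ contains a set $Q$ revealed by GROW with*
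$$v(P)-v(Q)\le a^{(k)}(P)+\varepsilon\,a'(P).$$

*Proof.* Define
$$\delta_i(A)=\mathbb E\,\partial_iv(A\cup W),\qquad u(A)=\frac{\mathbb E[v(A\cup W)-v(W)]}{1-\varepsilon}.$$
Then $\partial_iu=\delta_i$, so $u(A)=\sum_{i\in A}\delta_i(A\cap[i])$. By supermodularity, $\delta_i$ is non-decreasing and $\delta_i\ge\partial_iv\ge0$. In particular, $u-v$ is monotone.

Let $W'\sim\mu_{\sqrt\varepsilon}$, and put
$$a_i=\delta_i([i]),\qquad a_i'=\frac1n+\mathbb E\,\partial_iv([i]\cup W').$$
We have $a(N)=u(N)\le1/(1-\varepsilon)$. In the same way, $a'(N)\le1+1/(1-\sqrt\varepsilon)\le3$.

The intersection of two independent copies $W_1,W_2$ of $W'$ has the law of $W$. So any monotone $f\ge0$ satisfies
$$\|f\|^2=\mathbb Ef(W_1\cap W_2)^2\le\mathbb E[f(W_1)f(W_2)]=(\mathbb Ef(W'))^2.$$
Hence, for $Q\subseteq[i]$, the function $f$ that defines $\mathcal L(i,Q)$ has $\|f\|+1/n\le a_i'$.

Let $I$ consist of the $k$ heaviest players of $P$ under $a$, or of all of $P$ if $|P|\le k$. Process the players $i\in I$ in increasing order of index. Add $i$ by a root move. Then make list moves for as long as $(P\cap[i])\setminus Q$ contains a member of $\mathcal L(i,Q)$. The current set stays inside $P\cap[i]$, so the next root is always new.

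When the list moves for $i$ stop, apply Lemma 4.2 with $A=(P\cap[i])\setminus Q$. Later moves only enlarge $Q$. So the final set $Q\supseteq I$ satisfies
$$\delta_i(P\cap[i])\le\delta_i(Q\cap[i])+\varepsilon a_i'\qquad\text{for all }i\in I.$$
Therefore
$$v(P)-v(Q)\le u(P)-u(Q)\le\sum_{i\in P\setminus I}\delta_i(P\cap[i])+\varepsilon a'(I)\le a(P\setminus I)+\varepsilon a'(P).\qquad∎$$

The next lemma says that a small family cannot make this loss large on a random coalition.

**Lemma 4.4.** *Let $|\mathcal A|\le t$ with $t\ge2$, and let $a\ge0$. Let $\Lambda(S)$ be the maximum of $\sum_ja^{(k)}(P_j)$ over packings $(P_j)$ in $S$ by members of $\mathcal A$. For a random coalition $S$,*
$$2\,\mathbb E\Lambda(S)\le a(N)\bigl(r_{\mathbb C}(k/\ell)+2/\ell\bigr).$$

*Proof.* With $L_s=\{i\mid a_i>s\}$, we have $a^{(k)}(P)=\int_0^\infty(|P\cap L_s|-k)_+\,ds$ and $a(N)=\int_0^\infty|L_s|\,ds$. It therefore suffices to treat the case where $a$ is the indicator of a set $L$ with $|L|>k$.

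Replace the members of $\mathcal A$ by their intersections with $L$, and keep those of size greater than $k$. This does not decrease $\Lambda$. Let $\rho=t^{-1/k}$ and
$$Z(S)=\sum_\Pi\rho^{-\sum_{P\in\Pi}(|P|-k)},$$
where $\Pi$ ranges over packings in $S$, including the empty one. Then $\ln Z(S)\ge\Lambda(S)\,\ell/k$.

Under $\mu_\rho$, a packing $\Pi$ lies in $S$ with probability $\rho^{\sum_{P\in\Pi}|P|}$. Summing over all packings in $L$,
$$\mathbb E_{\mu_\rho}Z=\sum_\Pi\rho^{k|\Pi|}\le(1+1/t)^t\le e.$$
Apply Jensen's inequality to $\ln(Z\mu_\rho/\mu_p)$, with both measures restricted to $L$. This gives
$$\mathbb E_{\mu_p}\ln Z\le|L|\,D(p\|\rho)+\ln\mathbb E_{\mu_\rho}Z\le|L|\,D(p\|\rho)+1.$$
As $k<|L|$, we get $\mathbb E_{\mu_p}\Lambda\le|L|\,(kD(p\|\rho)+1)/\ell$. For $p<\rho$, monotonicity of $\Lambda$ lets us use the bound at $p=\rho$, which is $|L|/\ell$. Integrate over $p$ and apply (4) with $k/\ell$ in place of $x$. ∎

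It remains to replace the supersets that the oracle uses in the upper game. For this we use the decomposition of [11]. Given $S$, start from $U=N$ and scan $i=1,\dots,n$. Whenever $\partial_iv(U)>\varepsilon/m$, *test* whether $i\in S$, and delete $i$ from $U$ if it is not.

**Algorithm 3: PRUNE.** Let $d=\lceil m/\varepsilon^3\rceil$. Simulate the scan for all $2^d$ strings of test outcomes, abandoning a run if it needs more than $d$ tests. This reveals at most $n2^d$ values.

**Lemma 4.5.** *Let $v$ be supermodular. With probability at least $1-2\varepsilon$ over a random coalition $S$, some $U\supseteq S$ known after PRUNE has $\partial_iv(U)\le\varepsilon/m$ for all $i\in U\setminus S$.*

*Proof.* Take the final set $U$ of the scan for $S$. Players in $U\setminus S$ were not tested, and their marginal contributions only fall as $U$ shrinks. So $U$ has the stated property.

Each deletion lowers $v(U)$ by more than $\varepsilon/m$, so there are at most $m/\varepsilon$ deletions. Given $p$ and the past, a test causes a deletion with probability $1-p$. For $p\le1-\varepsilon$, the expected number of tests is thus at most $m/\varepsilon^2$. By Markov's inequality, it exceeds $d$ with probability at most $\varepsilon$. ∎

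*Proof of Theorem 4.1, part 1.* Fix $y\in(0,x)$ and $0<\varepsilon\le\min\{1/4,1/x\}$. Run GROW and PRUNE with $k=\lfloor y\ell\rfloor$ and $m=\lceil(3+2\ell)/\varepsilon\rceil$. We have $m,d=O(\ell)$ and $\sigma^{-1}=O(\ell)=n^{o(1)}$. So the revealed family $\mathcal K$ has size $n^{y\ell+o(\ell)}$, which is at most $b$ for large $n$.

Let $\mathcal K^*$ be the oracle's family. Define $\Lambda$ from $\mathcal K^*$ and the vector $a$ of Lemma 4.3. With probability at least $1-4\varepsilon$, all lists are correct, $S$ is $m$-regular for $\mathcal K^*$, and the set $U$ of Lemma 4.5 exists. Assume this. Assume also $S\notin\mathcal K_0$, since otherwise $\Delta_{\mathcal K}(S)=0$.

Apply Lemma 4.3 to each member of the oracle's best packing in $S$. This gives
$$\underline v_{\mathcal K}(S)\ge\underline v_{\mathcal K^*}(S)-\Lambda(S)-\varepsilon a'(S).\tag{5}$$

For the upper game, write $\overline v_{\mathcal K^*}(S)=v(T)-\sum_jv(P_j)$. Here $T\supseteq S$ misses at most $m$ players, and the $P_j\in\mathcal K^*$ are disjoint subsets of $T\setminus S$ of size at most $m$. The set $U\setminus T$ has at most $m$ players, all in $U\setminus S$. Hence
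$$v(U)\le v(T\cap U)+\varepsilon.$$
Next, delete $P_1\setminus U,\ P_2\setminus U,\dots$ from $T$ in this order. Before step $j$, the remaining set contains $P_j$. By supermodularity, that step costs at least $v(P_j)-v(P_j\cap U)$. The final set contains $T\cap U$, so
$$\sum_j\bigl(v(P_j)-v(P_j\cap U)\bigr)\le v(T)-v(T\cap U).$$
The last two inequalities give $v(U)-\sum_jv(P_j\cap U)\le\overline v_{\mathcal K^*}(S)+\varepsilon$. The sets $P_j\cap U$ form a packing in $U\setminus S$. Applying Lemma 4.3 to them yields
$$\overline v_{\mathcal K}(S)\le\overline v_{\mathcal K^*}(S)+\varepsilon+\Lambda(\bar S)+\varepsilon a'(\bar S).\tag{6}$$

By (5) and (6), $\Delta_{\mathcal K}(S)\le\Delta_{\mathcal K^*}(S)+\Lambda(S)+\Lambda(\bar S)+4\varepsilon$. Adding the failure probability and using Lemma 4.4,
$$\mathbb E\,g_v(\mathcal K)-g_v^*(t)\le\frac{r_{\mathbb C}(k/\ell)+2/\ell}{1-\varepsilon}+8\varepsilon.$$
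Let $n\to\infty$, and then let $\varepsilon\downarrow0$ and $y\uparrow x$. ∎

### 4.2 Hidden Teams

Take $m$ and $k$ from (3), fix $\theta\in(0,1)$, and let $M=\lceil k/\theta\rceil$. For large $n$, we have $M\le m$. Partition $N$ uniformly at random into *teams* of size $M$, with one smaller team for the remainder. A team earns one unit for each member present beyond the first $k$:
$$\nu(S)=\sum_{\text{teams }A}(|S\cap A|-k)_+.$$
Then $\nu(N)=(1-\theta+o(1))n$, which is at most $n-m$ for large $n$. We use the two random games
$$v^{\rm off}(S)=\frac{\nu(S)}{\nu(N)},\qquad v^{\rm on}(S)=\frac{\max\{\nu(S),\,|S|-m\}}{n-m}.$$
Both are normalized and supermodular. Indeed, $|S|-\nu(S)$ is the rank function of a partition matroid, and $|S|-(n-m)v^{\rm on}(S)$ is its truncation to rank $m$.

**Proposition 4.6.** *With budget $b$, every offline policy on $v^{\rm off}$ and every online policy on $v^{\rm on}$ has expected relative gap $1-o(1)$.*

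*Proof.* For a fixed $X$ with $|X|\le m$, a union bound and (3) give
$$\Pr[\nu(X)>0]\le\binom m{k+1}(M/n)^k\le m(m^2/n)^k\le\frac1{bn}.$$
Deleting a player lowers $\nu$ by at most one. So case 1 of Lemma 3.5 applies to $v^{\rm off}$ with $\gamma=m/\nu(N)=o(1)$ and $\beta=1/(bn)$.

For $v^{\rm on}$, let $v_0(S)=(|S|-m)_+/(n-m)$ and $\gamma=m/(n-m)$. Given $S$, fix $X\subseteq S$ of size $\min\{|S|,m\}$. If $\nu(X)=0$, then $\nu(S)\le(|S|-m)_+$, so $v^{\rm on}(S)=v_0(S)$. Thus case 2 applies. ∎

The oracle knows the teams and can cover them with small random families. Put $\xi=x/\kappa$. For $0<\tau<p<1$, let $R(\tau,p)=H(\tau)-pH(\tau/p)$, and define
$$\psi_\theta(p)=\sup\{(\tau-j\theta)_+\mid 0<\tau<p,\ j\in\{1,2,\dots\},\ \xi R(\tau,p)<j\theta\}.$$

**Proposition 4.7.** *Suppose $\ln(t/n)/\ell\to\kappa\in(0,1]$, and let $I_\theta=2\int_0^1\psi_\theta(p)\,dp$. Then*
$$\mathbb E\,g^*_{v^{\rm on}}(t)\le1-I_\theta+o(1),\qquad\mathbb E\,g^*_{v^{\rm off}}(t)\le1-\frac{I_\theta}{1-\theta}+o(1).$$

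*Proof.* Let $J=\lceil1/\theta\rceil$ and $h=\lfloor t/(Jn)\rfloor=e^{(\kappa+o(1))\ell}$. For each $j\le J$, choose $j$ disjoint *cells* of size $c_j=\lfloor M/j\rfloor$ in every full team. In each cell, reveal $h$ independent uniform subsets of each size $1,\dots,c_j$. This uses at most $Jnh\le t$ values. The oracle does at least as well as this random family does on average.

Fix $p,\tau,j$ as in the definition of $\psi_\theta$, with $\tau>j\theta$. Then $j\le J$, and
$$c:=c_j=(1+o(1))\frac{x\ell}{j\theta}\to\infty.$$
With probability $1-o(1)$, a given cell of size $c$ has $(p+o(1))c$ players in $S\sim\mu_p$. By Stirling's formula, a uniform $\lceil\tau c\rceil$-subset of the cell then lies in $S$ with probability $e^{-(R(\tau,p)+o(1))c}$. Since $\xi R(\tau,p)<j\theta$, the product of this probability and $h$ tends to infinity. So with probability $1-o(1)$, some revealed subset of that size lies in $S$. Its $\nu$-value is at least $\tau c-k=(\tau-j\theta-o(1))c$.

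The cells for this $j$ are disjoint and cover $(1-o(1))n$ players. Hence $S$ contains a revealed packing of expected total $\nu$-value at least $(\tau-j\theta-o(1))n$. Dividing by $n-m$ or by $\nu(N)$ bounds the expected lower game of $v^{\rm on}$ or $v^{\rm off}$ from below. Take the supremum over $(\tau,j)$, integrate over $p$ using Fatou's lemma, and apply (1). ∎

**Lemma 4.8.** *As $\theta\downarrow0$, we have $I_\theta\ge r_{\mathbb C}(\xi)-o(\theta)$.*

*Proof Sketch.* If $j\theta$ could be any real number, the supremum would give $\xi D(p\|e^{-1/\xi})$ for $p>e^{-1/\xi}$. Rounding near a stationary point costs only a second-order term. The full proof is in Appendix B. ∎

*Proof of Theorem 4.1, part 2.* By Propositions 4.6 and 4.7, the online regret is at least $I_\theta-o(1)$ for every fixed $\theta$. Letting $\theta\downarrow0$ gives the first bound. The offline regret is at least $I_\theta/(1-\theta)-o(1)$. By Lemma 4.8,
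$$\frac{I_\theta}{1-\theta}\ge r_{\mathbb C}(\xi)+\theta\,r_{\mathbb C}(\xi)-o(\theta).$$
Since $r_{\mathbb C}(\xi)>0$, this exceeds $r_{\mathbb C}(\xi)$ for a small enough fixed $\theta$. ∎

**Corollary 4.9.** *Fix $c>1$ and a polynomial budget $b(n)$. There are priors on supermodular games for which an oracle with budget $n^c$ has expected gap $o(n)$, while every online principal with budget $b(n)$ has expected gap $(1-o(1))n$.*

*Proof.* For every fixed $x>0$, the budget $b(n)$ is eventually smaller than $n^{x\ln t}$ with $t=\lfloor n^c\rfloor$. Apply part 2 of Theorem 4.1 with $\kappa=1-1/c$. Since $r_{\mathbb C}(x/\kappa)\to1$ as $x\downarrow0$, the regret tends to one. ∎

## 5 Conclusion

In the range (2), guaranteeing a fixed regret below one against an oracle with $t$ revelations takes $n^{\Theta(\log t)}$ revelations on superadditive games. No method for the online principal's problem, learned or exact, avoids this cost under the worst prior. Revealing the smallest and largest coalitions already attains the best tradeoff. On supermodular games with superpolynomial $t$, the optimal online tradeoff is better, and reaching it requires adaptivity.

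*Future Work.* We have not determined the offline regret on supermodular games. For superpolynomial $t$, our bounds place it strictly above $r_{\mathbb C}$ and at most at $r_{\mathbb S}$. The exact online regret on supermodular games is also open for polynomial $t$. Finally, the oracle in Corollary 3.7 leaves a small gap. We do not know whether an online principal can close the gap of a superadditive game with $\mathrm{poly}(n,t)$ revelations whenever the oracle can make it exactly zero with $t$.

## A Constructing the Lists

*Proof of Lemma 4.2.* The functions
$$\chi_B(X)=\prod_{j\in B}\frac{\mathbf 1[j\in X]-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}}$$
form an orthonormal basis under $\mu_\varepsilon$, and $|\chi_B|\le\lambda^{|B|}$. Let $\hat f(B)=\mathbb E[f(W)\chi_B(W)]$ and $\zeta=\sigma^m/(2n)$.

We first estimate all coefficients with $|B|\le m$ to within $\zeta$, following [12, 13]. For $B_0\subseteq[j]$ with $|B_0|\le m$, define its *weight* as
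$$\sum_{B:\,B\cap[j]=B_0}\hat f(B)^2=\mathbb E\bigl[f(W)f(\tilde W)\chi_{B_0}(W)\chi_{B_0}(\tilde W)\bigr].$$
Here $\tilde W$ is obtained from $W$ by resampling the first $j$ players. The quantity under the expectation has absolute value at most $\lambda^{2m}\le\sigma^{-2m}$. By Hoeffding's inequality, polynomially many samples estimate a weight to within $\zeta^2/4$.

Start from the empty prefix. For $j=1,\dots,n$, extend each surviving prefix with and without $j$. Keep the extensions of size at most $m$ whose estimated weight is at least $\zeta^2/2$. If the estimates are accurate, each survivor has weight at least $\zeta^2/4$. By Parseval's identity, each level then has at most $4/\zeta^2$ survivors. If there are more, stop and return the empty list.

For each final survivor $B$, estimate $\hat f(B)$ to within $\zeta$ by sampling. Every other $B$ with $|B|\le m$ has a discarded prefix, so $|\hat f(B)|<\zeta$, and we use the estimate zero. A union bound over the $O(n/\zeta^2)$ sampled estimates gives the stated cost and failure probability.

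For each $1\le s\le m$, list the $\lfloor\sigma^{-2s}\rfloor$ sets of size $s$ with the largest estimates in absolute value, or all of them if there are fewer. Let $B$ be an unlisted set of size $s$. Counting $B$ itself, more than $\sigma^{-2s}$ sets have a coefficient of absolute value at least $|\hat f(B)|-2\zeta$. Parseval's identity gives
$$|\hat f(B)|\le\sigma^s\|f\|+2\zeta\le\sigma^s(\|f\|+1/n).$$

Finally, $\mathbb E\chi_B(A\cup W)$ equals $\lambda^{|B|}$ if $B\subseteq A$, and zero otherwise. If $|A|\le m$ and $A$ contains no listed set, then
$$\mathbb Ef(A\cup W)-\mathbb Ef(W)=\sum_{\emptyset\ne B\subseteq A}\lambda^{|B|}\hat f(B)\le\bigl((1+\sigma\lambda)^m-1\bigr)(\|f\|+1/n).$$
The first factor is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

## B The Value of the Oracle's Covering

*Proof of Lemma 4.8.* Let $\rho=e^{-1/\xi}$ and fix $p\in(\rho,1)$. On $0<\tau<p$, the function $R$ is smooth, and
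$$\frac{\partial R}{\partial\tau}=\ln\frac{1-\tau}{p-\tau}>0,\qquad R(\tau,p)=H(p)-(1-\tau)H\!\left(\frac{p-\tau}{1-\tau}\right).$$
Put $\tau^*=(p-\rho)/(1-\rho)\in(0,p)$. Then $(p-\tau^*)/(1-\tau^*)=\rho$ and $1-\tau^*=(1-p)/(1-\rho)$. So $\tau^*$ is a stationary point of $F(\tau)=\tau-\xi R(\tau,p)$, and
$$\frac{F(\tau^*)}\xi=\frac{p-\rho}{1-\rho}\ln\frac1\rho-H(p)+\frac{1-p}{1-\rho}H(\rho)=p\ln\frac1\rho+(1-p)\ln\frac1{1-\rho}-H(p)=D(p\|\rho).$$

Let $j$ be the least integer with $j\theta>\xi R(\tau^*,p)$. The pair $(\tau^*,j)$ shows that, for every $\theta$,
$$\psi_\theta(p)\ge\xi D(p\|\rho)-\theta.$$
For small $\theta$, there is also $\tau_\theta=\tau^*+O_p(\theta)$ in $(\tau^*,p)$ with $\xi R(\tau_\theta,p)=j\theta$. Every positive $\tau<\tau_\theta$ is admissible with this $j$. By stationarity,
$$\psi_\theta(p)\ge F(\tau_\theta)=\xi D(p\|\rho)-O_p(\theta^2).$$

Thus $(\xi D(p\|\rho)-\psi_\theta(p))_+/\theta$ is at most one and tends to zero for each $p\in(\rho,1)$. By dominated convergence and (4),
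$$I_\theta\ge2\xi\int_\rho^1D(p\|\rho)\,dp-o(\theta)=r_{\mathbb C}(\xi)-o(\theta).\qquad∎$$
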